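# One Population Suffices: Offline Mean-Field Multi-Agent RL without Mean-Field Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline mean-field multi-agent reinforcement learning (MF-MARL) seeks a policy for all agents from records of a population that behaved differently. A population following a fixed policy traces a single flow of state distributions, so the records do not contain the mean fields that a new policy would create. We show that these mean fields need not be covered when the interaction is pairwise, translation invariant and of finite range, and the noise is Gaussian. Our algorithm, SOLO, uses the trajectories of $N$ agents in **one episode**. It predicts the interaction under every policy with error $N^{-1/2+O(1/\log\log N)}$, and this error is simply added to the single-agent estimation error in the suboptimality bound. The interaction may be any bounded measurable function and may be confounded with an unknown individual effect. Apart from a tail condition, the logged population only has to be out of equilibrium. A matching lower bound shows that the minimax price of the interaction is $N^{-1/2+\Theta(1/\log\log N)}$. Without motion, translation invariance or finite range, learning is impossible. With Laplace noise, no polynomial rate is possible.

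## 1 Introduction

Crowds, traffic and public programs involve many similar agents and leave little room for experiments. Chen et al. (2021) formulated policy learning for such systems as offline MF-MARL. Their SAFARI algorithm combines pessimism with a kernel mean embedding of the population. They bound its suboptimality by $\mathcal O(H^2d_{\rm eff}/\sqrt N)$ when the covariance operator of the embedded data is positive definite.

This condition hides the main difficulty. Without common noise, a population under a fixed behavior policy has a deterministic state distribution $\bar\mu_h$, shared by every trajectory. Any interaction $f(s,y,a)$ with $\int f(s,y,a)\bar\mu_h(dy)\equiv0$ then lies in the null space of that operator. It is invisible however many trajectories are collected, yet it can decide what happens once everyone switches policy. So the basic question remains: *can the record of one population tell us how that population should behave?*

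We show that a second invariance makes this possible. Suppose that agents affect one another only through their relative position, and only within a finite range, as with collision forces or local congestion. We propose SOLO (peSsimistic pOlicy Learning from One episode), which has two components. (1) A reweighted contrast between two time steps cancels the unknown individual effect and fits the interaction. (2) Pessimistic planning handles the individual effect, for which coverage of a single agent's states and actions is enough.

The analysis rests on a transfer inequality. If two interactions nearly agree on the difference of two distinct Gaussian-smoothed populations, then they nearly agree on *every* Gaussian-smoothed population, with only a subpolynomial loss. This gives a nearly parametric rate in every fixed dimension, although the interaction itself cannot be estimated uniformly. The guarantee extends to a single episode of a finite interacting population. We also prove that the subpolynomial loss is unavoidable.

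Section 2 discusses related work. Section 3 gives the model and Section 4 the algorithm. Section 5 states the upper bounds, Section 6 the lower bounds, and Section 7 concludes. All proofs are in the supplementary material.

## 2 Related Work

• **Mean-Field MARL.** Besides Chen et al. (2021), the closest offline work is Makkar et al. (2026). They learn equilibria from $N$ independent episodes with randomly drawn population policies, and their bound scales with a concentrability coefficient between logged and target flows. Li et al. (2026) analyze a diffusion planner whose bound contains an offline-shift term. We derive the transfer between flows from the structure of the model. Pásztor et al. (2021) and Huang et al. (2024) study the online problem, where new flows can be tried out.

• **Inference for Interacting Particles.** Della Maestra and Hoffmann (2022) remove an unknown external force by a contrast in time, an idea we reuse. They prove consistency, without a rate, when a Fourier transform does not vanish. Yao et al. (2022) note that identification requires a transient, which is a version of the reflection problem of Manski (1993). Their rates for the interaction, and those of Nickl et al. (2024) and Amorino et al. (2024), require lower bounds on Fourier transforms or integrability of ratios of transforms. Belomestny et al. (2024) obtain a parametric rate in a norm defined by the observed flow. We need accuracy on unobserved flows, and we impose no Fourier condition.

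• **Offline RL and Analytic Tools.** Our planning step is the model-based pessimism of Uehara and Sun (2022); see also Jin et al. (2021). The proofs use spectral cutoff for Gaussian mixtures (Kim, 2014), moment matching (Wu and Yang, 2020), and the entropy method for propagation of chaos (Jabin and Wang, 2016; Lacker, 2018). The device for dividing an entire function by a polynomial goes back to Malgrange (1956). A $1/\log\log$ exponent also appears in the comparison of distances between Gaussian mixtures by Jung and Gao (2026).

**Notation:** We write $\gamma$ for the standard Gaussian density, $|\cdot|$ for the Euclidean norm, and $\widetilde u(\omega)=\int e^{-\mathrm i\omega\cdot x}u(x)dx$ for the Fourier transform. Distributions are identified with their densities.

## 3 Mean-Field Multi-Agent RL

The horizon is $H\ge2$, the state space is $\mathbb R^d$, and the action space $\mathcal A$ is a Borel space. The initial distribution $\mu_1$ is known. A policy $\pi=\{\pi_h(\cdot\mid s)\}_{h=1}^H$ is shared by all agents. When the population has state distribution $\mu$, an agent's reward and next state are given by

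$$Y_h:=\big(r_h,\ s_{h+1}-b(s_h,a_h)\big)=F(s_h,a_h)+(K*\mu)(s_h,a_h)+\xi_h,\tag{1}$$

where $(K*\mu)(s,a)=\int K(s-y,a)\mu(dy)$ and the noises $\xi_h\sim\mathcal N(0,I_{d+1})$ are independent. The nominal motion $b$ is known; an example is $b(s,a)=s$. The *individual effect* $F$ and the *interaction* $K$ are unknown and take values in $\mathbb R^{d+1}$.

The interaction depends on the action through a known partition $\mathcal A_1,\dots,\mathcal A_M$ of $\mathcal A$. Specifically, $K(\cdot,a)=K_j$ for $a\in\mathcal A_j$, where

$$K_j\in\mathcal K:=\{K'\text{ measurable}:\ |K'(z)|\le L\cdot\mathbb 1\{|z|\le R\}\}.$$

The case $M=1$ is an action-independent interaction. For finite $\mathcal A$, taking $M=|\mathcal A|$ allows arbitrary dependence.

**Remark 1.** As in Chen et al. (2021), the population enters through a linear functional. They impose linearity on the transition of the pair (agent state, population). We impose it on one agent's drift and reward, and the population evolves accordingly. We do not claim that our model contains theirs.

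**Mean-Field MARL.** In the infinite population, $\mu$ in (1) is the law $\mu_h^\pi$ of $s_h$ itself. Let $\rho_h^\pi$ be the law of $(s_h,a_h)$. The value of $\pi$ and the suboptimality against a comparator $\pi$ are

$$J(\pi)=\mathbb E\sum_{h=1}^Hr_h,\qquad \texttt{SubOpt}(\widehat\pi;\pi)=J(\pi)-J(\widehat\pi).$$

The flow $\mu_h^\pi$ is deterministic, so letting comparators observe it adds no value. We write $J_{F',K'}$ for the value in the model $(F',K')$.

**Finite Population.** With $n$ agents, the initial states are i.i.d., and $\mu$ in (1) is the empirical distribution of the other $n-1$ agents. We denote the value per agent by $J_n(\pi)$.

## 4 Pessimistic Policy Learning from One Episode

The population plays one episode under an unknown behavior policy $\bar\pi$. The dataset holds $\{(s_h^i,a_h^i,Y_h^i)\}_{h=1}^H$ for agents $i=1,\dots,N$, where $16\le N\le n\le\infty$. Nothing about the other agents is recorded. For $n=\infty$ the trajectories are i.i.d. We abbreviate $\bar\mu_h=\mu_h^{\bar\pi}$ and $\bar\rho_h=\rho_h^{\bar\pi}$.

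With $T=2\sqrt{\log N}$, we estimate $\bar\mu_h$ by

$$\widehat\mu_h(x)=\frac1{(2\pi)^dN}\sum_{i=1}^N\int_{|\omega|\le T}e^{\mathrm i\omega\cdot(x-s_h^i)}d\omega.\tag{2}$$

To isolate the interaction, we weight the residuals at step 1 by the density at step 2, and conversely:

$$\widehat\Psi_j(K';\omega)=\sum_{h=1}^2\frac{(-1)^{h+1}}N\sum_{i=1}^Ne^{-\mathrm i\omega\cdot s_h^i}\,\widehat\mu_{3-h}(s_h^i)\,\mathbb 1\{a_h^i\in\mathcal A_j\}\big(Y_h^i-(K'*\widehat\mu_h)(s_h^i)\big).\tag{3}$$

Both terms then integrate against approximately $\bar\mu_1\bar\mu_2$, so $F$ cancels. Let $\|\cdot\|_T$ be the $L^2$ norm on $\{|\omega|\le T\}$, and let $\|f\|_{N,h}^2=\frac1N\sum_i|f(s_h^i,a_h^i)|^2$.

> **Algorithm 1** SOLO
>
> **Input:** Dataset, finite class $\mathcal F$, radius $\beta$.
> 1. Compute $\widehat\mu_h$ by (2).
> 2. For each $j$, choose $\widehat K_j\in\arg\min_{K'\in\mathcal K}\|\widehat\Psi_j(K';\cdot)\|_T$.
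> 3. For each $h$, choose $\widehat F_h\in\arg\min_{F'\in\mathcal F}\sum_i|Y_h^i-(\widehat K*\widehat\mu_h+F')(s_h^i,a_h^i)|^2$.
> 4. Set $\mathcal C=\{F'\in\mathcal F:\|F'-\widehat F_h\|_{N,h}\le\beta\text{ for all }h\}$ and $\underline J(\pi)=\min_{F'\in\mathcal C}J_{F',\widehat K}(\pi)$.
>
> **Output:** A policy $\widehat\pi$ with $\underline J(\widehat\pi)\ge\sup_\pi\underline J(\pi)-1/N$, or any policy if $\mathcal C$ is empty.

Line 2 is a least-squares problem on a closed bounded convex subset of $L^2$, so a minimizer exists. We make no claim about the computational cost of planning.

## 5 Suboptimality of Policy Learned by SOLO

**Assumption 1** (Growth and Tails). For some $B\ge1$, we have $|b(s,a)|\le B(1+|s|)$ and $|F|\le B$. Moreover, $\mu_1=\gamma*\nu_1$ for a probability measure $\nu_1$ with $\int e^{|y|^2/\tau^2}\nu_1(dy)\le2$.

Thus the first state carries the same noise as later states. For every $\pi$ and $h$, we can write $\mu_h^\pi=\gamma*\nu_h^\pi$ with $\nu_h^\pi$ a probability measure.

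**Assumption 2** (Individual Effect). The functions in $\mathcal F$ are bounded by $B$, and some $F^\circ\in\mathcal F$ satisfies $\|F^\circ-F\|_\infty\le\alpha$.

An infinite class, such as an RKHS ball, is handled by taking $\mathcal F$ to be an $\alpha$-net.

**Assumption 3** (Motion). We have $\bar\pi_1=\bar\pi_2$ and $\|\bar\mu_1-\bar\mu_2\|_1\ge\Delta$ for some $\Delta\in(0,1]$. Also $\bar\pi_1(\mathcal A_j\mid s)\ge p>0$ for all $j$ and $s$.

The last condition is vacuous when $M=1$. Assumption 3 does not mention any target policy. The comparator enters only through the *single-agent* coefficient

$$\chi_\pi=\max_h\ \mathbb E_{\bar\rho_h}\big[(d\rho_h^\pi/d\bar\rho_h)^2\big],$$

which is infinite if a density does not exist.

**Theorem 1.** Suppose Assumptions 1–3 hold and $n=\infty$. There is a constant $c$, depending only on $(d,B,L,R,\tau)$, with the following property. For $\delta\in(0,1)$, set

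$$\eta=\frac{c\sqrt{\log(2HM/\delta)}}{p\,\Delta^c}\,N^{-\frac12+\frac c{\log\log N}},\qquad \beta=4\Big(\alpha+\sqrt{\tfrac{\log(4H|\mathcal F|/\delta)}N}+\eta\Big).\tag{4}$$

With probability at least $1-\delta$, simultaneously for all policies $\pi$,

$$\max_h\big\|(\widehat K-K)*\mu_h^\pi\big\|_\infty\le\eta\qquad\text{and}\qquad\texttt{SubOpt}(\widehat\pi;\pi)\le cH^2(1+L)^H\sqrt{\chi_\pi}\,\beta.$$

The first inequality needs no coverage of $\pi$ and does not use Assumption 2. For freely moving agents with exploratory actions, both motion and single-agent coverage are automatic.

**Corollary 1.** Suppose Assumption 1 holds, $n=\infty$, $b(s,a)=s$, $\mathcal A$ is finite, $\bar\pi_1=\bar\pi_2$, and $\bar\pi_h(a\mid s)\ge p$ for all $h,s,a$. Let $F$ belong to a known class, bounded by $B$, whose sup-norm log-covering number is $\mathcal E(\alpha)$. With everything but $N$ fixed, SOLO run on a suitable net satisfies, with probability at least $1-\delta$,

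$$\sup_\pi\texttt{SubOpt}(\widehat\pi;\pi)\le\begin{cases}N^{-1/2+O(1/\log\log N)}&\text{if }\mathcal E(\alpha)\le\mathrm{polylog}(1/\alpha),\\ O(N^{-1/(2+q)})&\text{if }\mathcal E(\alpha)=O(\alpha^{-q}),\ q>0.\end{cases}$$

The first case includes the finite-spectrum and exponential-decay RKHS balls of Chen et al. (2021). In the second case, the interaction does not affect the rate.

In a finite population the logged trajectories are dependent. The rate is unchanged.

**Theorem 2.** Suppose Assumptions 1–3 hold for the mean-field limit, and the data come from one episode with $N\le n<\infty$ agents. Let $\kappa=(1+cL^2)^H$, and run SOLO with $e^{-\kappa/\delta}$ in place of $\delta$ in (4). With probability at least $1-\delta$, for all shared policies $\pi$,

$$J_n(\pi)-J_n(\widehat\pi)\le cH^2(1+L)^H\sqrt{\chi_\pi}\,\beta.$$

**Many Agents Replace Many Episodes.** Take $N=n$ and a fixed class containing $F$. One episode then yields suboptimality $n^{-1/2+o(1)}$ against every comparator with bounded $\chi_\pi$.

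**Impact of Smoothness and Dimension.** No smoothness of $K$ is assumed, and the dimension affects only $c$. In contrast, $K$ has no uniformly consistent $L^2$ estimator from mean-field data, because a rapidly oscillating bump has a large norm and a negligible convolution with $\gamma$. The constant $c$ can be large, and our sharpness claims concern $N$ only. A factor exponential in $H$ also appears in Pásztor et al. (2021) and Huang et al. (2024). Ours is bounded when $L=O(1/H)$.

**Technical Overview.** Let $D=K_j-\widehat K_j$ and $\lambda=\bar\mu_1-\bar\mu_2$. The data control $D*\lambda$, while planning requires control of $D*\gamma$. We cannot divide by $\widetilde\lambda$, which may have many zeros. However, finite range lets us replace $\widetilde D$ by a polynomial $P$ of degree less than $k$, with error $C^kk^{-k/2}$ after smoothing. Jensen's formula then shows that multiplying $P$ by $\widetilde\lambda$ shrinks it by at most $C^k$ on a complex ball of radius $O(\sqrt k)$, wherever the zeros lie. The truncation error is superexponentially small in $k$, while the loss is only exponential. Taking $k\asymp\log N/\log\log N$ gives the rate.

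## 6 Lower Bounds

The exponent in Theorem 1 is sharp, even when the dynamics and the individual effect are known.

**Theorem 3.** Fix $d,H,B,L,R,\tau$. There are constants $c',\Delta>0$ such that the following holds for all large $N$ and all $n\in[N,\infty]$. There exist two models satisfying Assumptions 1–3, with two actions, a uniformly random behavior policy, $M=|\mathcal F|=1$, $\alpha=0$, and $\chi_\pi\le4$ for all $\pi$. For every learner, in one of these models,

$$\mathbb P\Big(\sup_\pi\texttt{SubOpt}(\widehat\pi;\pi)\ge N^{-\frac12+\frac{c'}{\log\log N}}\Big)\ge\frac14.$$

None of the four structural conditions can simply be dropped.

**Proposition 1.** Let $d=1$, $H=2$ and $n=\infty$. Make any one of the following changes and keep the other assumptions. For all large $N$ there are two models, with $\alpha=0$ and $|\mathcal F|\le2$, such that every learner loses at least $g_N$ to a comparator with $\chi_\pi\le4$, with probability at least $1/4$ in one of them.

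1. *(No Motion).* Allow $\bar\mu_1=\bar\mu_2$. Then $g_N=\Omega(1)$.
2. *(No Translation Invariance).* Allow bounded interactions $K(s,y)$ that vanish for $|s-y|>R$. Then $g_N=\Omega(1)$.
3. *(Infinite Range).* Allow $R=\infty$. Then $g_N=\Omega(1)$.
4. *(Laplace Noise).* Replace $\gamma$ by the Laplace density in the state noise and the initial law. Then $g_N=\Omega((\log N)^{-8})$.

## 7 Conclusion

For finite-range, translation-invariant pairwise interactions with Gaussian noise, offline MF-MARL needs no coverage of the mean field. One episode of a moving population suffices, and the minimax price of the unknown interaction is $N^{-1/2+\Theta(1/\log\log N)}$. The optimal dependence on the range, dimension and horizon remains open, as does the case of higher-order interactions.

## References

Amorino, C., Belomestny, D., Pilipauskaitė, V., Podolskij, M. and Zhou, S.-Y. (2024). Polynomial rates via deconvolution for nonparametric estimation in McKean-Vlasov SDEs. arXiv:2401.04667.

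Belomestny, D., Podolskij, M. and Zhou, S.-Y. (2024). On nonparametric estimation of the interaction function in particle system models. arXiv:2402.14419.

Chen, M., Li, Y., Wang, E., Yang, Z., Wang, Z. and Zhao, T. (2021). Pessimism meets invariance: Provably efficient offline mean-field multi-agent RL. *NeurIPS*.

Della Maestra, L. and Hoffmann, M. (2022). Nonparametric estimation for interacting particle systems: McKean-Vlasov models. *Probability Theory and Related Fields*.

Huang, J., Yardim, B. and He, N. (2024). On the statistical efficiency of mean-field reinforcement learning with general function approximation. *AISTATS*.

Jabin, P.-E. and Wang, Z. (2016). Mean field limit and propagation of chaos for Vlasov systems with bounded forces. *Journal of Functional Analysis*.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Jung, J. and Gao, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. Preprint.

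Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*.

Lacker, D. (2018). On a strong form of propagation of chaos for McKean-Vlasov equations. *Electronic Communications in Probability*.

Li, W., Wang, X. and Jin, B. (2026). Mean-Field Diffuser: Scaling offline MARL to thousands of agents. arXiv:2605.30190.

Makkar, A., Unger, B., Kwon, J., Laurière, M., Vinitsky, E. and Efroni, Y. (2026). Towards scaling reinforcement learning to massive populations: Learning mean-field representations. arXiv:2609.02928.

Malgrange, B. (1956). Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Annales de l'Institut Fourier*.

Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. *Review of Economic Studies*.

Nickl, R., Pavliotis, G. A. and Ray, K. (2024). Bayesian nonparametric inference in McKean-Vlasov models. arXiv:2404.16742.

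Pásztor, B., Bogunovic, I. and Krause, A. (2021). Efficient model-based multi-agent mean-field reinforcement learning. arXiv:2107.04050.

Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.

Yao, R., Chen, X. and Yang, Y. (2022). Mean-field nonparametric estimation of interacting particle systems. arXiv:2205.07937.

# Supplementary Material

In Appendices A–C, the constant $C\ge1$ depends only on $(d,B,L,R,\tau)$ and may change between occurrences. Let $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{|X|^2/t^2}\le2\}$. We use three facts about this norm. The first two are standard (Vershynin, 2018, Chapter 2), and the third follows from Jensen's inequality.

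- **(P1)** With probability at least $1-\delta$, $|X|\le\|X\|_{\psi_2}\sqrt{\log(2/\delta)}$.
- **(P2)** A centered average of $N$ i.i.d. vectors in $\mathbb C^{d+1}$, each of norm at most $\sigma$, has norm at most $C\sigma/\sqrt N$.
- **(P3)** If $\|X_\omega\|_{\psi_2}\le\sigma$ for all $\omega$ in a set of measure $V$, then the $L^1$ and $L^2$ norms of $\omega\mapsto X_\omega$ on that set have $\psi_2$ norms at most $V\sigma$ and $\sqrt V\sigma$.

## A Proof of Theorem 1

The proof has four steps. Its three lemmas are proved in Appendix C. Put $\iota=\log(2HM/\delta)$. We may assume $\iota\le N$, since otherwise $\eta\ge c$ and both claims are trivial for large $c$.

Write $\bar\mu_2=\gamma*\nu_2$. The noiseless part of $s_2$ has length at most $B(1+|s_1|)+B+L$. Hence some $\tau_1\le C$ satisfies $\int e^{|y|^2/\tau_1^2}\nu_h(dy)\le2$ for $h=1,2$. Define

$$\lambda=\bar\mu_1-\bar\mu_2,\qquad\|v\|_*^2=\int\bar\mu_1\bar\mu_2|v|^2.$$

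**Step 1: Transfer Inequality.**

**Lemma 1.** Let $D$ be measurable with $|D(z)|\le2L\cdot\mathbb 1\{|z|\le R\}$. For every integer $k\ge\max\{1,\log(1/\Delta)\}$,

$$\|\gamma*D\|_\infty+\|\gamma*D\|_2\le C^k\|D*\lambda\|_*+C^kk^{-k/2}.$$

**Step 2: Estimating the Interaction.** Let $w_j=\bar\mu_1\bar\mu_2\,\bar\pi_1(\mathcal A_j\mid\cdot)$, so that $0\le w_j\le1$. Let $\Psi_j(K';\cdot)$ be the Fourier transform of $w_j\cdot((K_j-K')*\lambda)$.

**Lemma 2.** Let $\varepsilon=CT^{3d}\sqrt{\iota/N}$. With probability at least $1-\delta/2$, for all $h$, $j$ and $K'\in\mathcal K$,

$$\|\widehat\mu_h-\bar\mu_h\|_\infty\le\varepsilon,\qquad\|\widehat\Psi_j(K';\cdot)-\Psi_j(K';\cdot)\|_T\le\varepsilon.$$

Work on this event and fix $j$. Put $D=K_j-\widehat K_j$, $v=D*\lambda$ and $X=\|\gamma*D\|_\infty+\|\gamma*D\|_2$. Since $\Psi_j(K_j;\cdot)=0$, the minimality of $\widehat K_j$ gives $\|\widetilde{w_jv}\|_T\le2\varepsilon$.

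We have $|\widetilde v(\omega)|\le Ce^{-|\omega|^2/2}$, so the $L^2$ norm of $\widetilde v$ on $\{|\omega|>T\}$ is at most $C/N\le\varepsilon$. Also $v=(\gamma*D)*(\nu_1-\nu_2)$, so $\|v\|_2\le2X$. Splitting Parseval's identity at $|\omega|=T$ yields

$$p\|v\|_*^2\le\int w_j|v|^2\le2\varepsilon\|v\|_2+\varepsilon\|w_jv\|_2\le6\varepsilon X.$$

Lemma 1 now gives $X\le C^k\sqrt{6\varepsilon X/p}+C^kk^{-k/2}$. By the AM–GM inequality,

$$X\le6C^{2k}\varepsilon/p+2C^kk^{-k/2}.$$

Let $k_N$ be the least integer with $k_N^{k_N}\ge N$, and take $k=k_N+\lceil\log(1/\Delta)\rceil$. Then $k^{-k/2}\le N^{-1/2}$, $T^{3d}\le C^{k_N}$ and $k_N\le C\log N/\log\log N$. For large $c$, therefore, $X\le\eta/2$.

Because $\mu_h^\pi=\gamma*\nu_h^\pi$, we obtain $\|D*\mu_h^\pi\|_\infty\le\eta/2$ for all $\pi$ and $h$. This proves the first claim. It also gives

$$\|\widehat K*\widehat\mu_h-K*\bar\mu_h\|_\infty\le C\varepsilon+\eta/2\le\eta.\tag{5}$$

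**Step 3: Estimating the Individual Effect.** Let $\ell=\log(4H|\mathcal F|/\delta)$. With probability at least $1-\delta/2$, for all $h$ and all $f=F'-F^\circ$ with $F'\in\mathcal F$,

$$\frac1N\sum_i\langle\xi_h^i,f(s_h^i,a_h^i)\rangle\le\|f\|_{N,h}\sqrt{\frac{2\ell}N},\qquad\mathbb E_{\bar\rho_h}|f|^2\le2\|f\|_{N,h}^2+\frac{32B^2\ell}N.\tag{6}$$

The first inequality is the Gaussian tail bound, conditional on the states and actions at step $h$. The second follows from the Chernoff bound $\mathbb P(\bar Z\le\mathbb EZ/2)\le e^{-N\mathbb EZ/(32B^2)}$ for averages of i.i.d. variables in $[0,4B^2]$. Each of these $2H|\mathcal F|$ inequalities fails with probability at most $e^{-\ell}$.

By (5), the regression targets in line 3 equal $F^\circ(s_h^i,a_h^i)+\xi_h^i$ up to an error of length at most $\alpha+\eta$. Comparing the losses of $\widehat F_h$ and $F^\circ$ gives

$$\|\widehat F_h-F^\circ\|_{N,h}^2\le2\big(\sqrt{2\ell/N}+\alpha+\eta\big)\|\widehat F_h-F^\circ\|_{N,h}.$$

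Thus $F^\circ\in\mathcal C$, and every $F'\in\mathcal C$ has $\|F'-F^\circ\|_{N,h}\le2\beta$. By (6), $\mathbb E_{\bar\rho_h}|F'-F^\circ|^2\le10B^2\beta^2$. Cauchy–Schwarz then gives

$$\mathbb E_{\rho_h^\pi}|F'-F|\le\alpha+4B\sqrt{\chi_\pi}\,\beta\qquad\text{for all }F'\in\mathcal C.\tag{7}$$

**Step 4: Pessimism.**

**Lemma 3.** Let $|F'|\le B$ and $|K'|\le L$, and put $\Gamma=CH^2(1+L)^H$. For every $\pi$,

$$|J_{F',K'}(\pi)-J(\pi)|\le\Gamma\max_he_h,\qquad e_h=\mathbb E_{\rho_h^\pi}\big|F'-F+(K'-K)*\mu_h^\pi\big|.$$

Since $F^\circ\in\mathcal C$, Lemma 3 and Step 2 give

$$J(\widehat\pi)\ge J_{F^\circ,\widehat K}(\widehat\pi)-\Gamma(\alpha+\eta)\ge\underline J(\pi)-1/N-\Gamma(\alpha+\eta).$$

Lemma 3 and (7) give $\underline J(\pi)\ge J(\pi)-\Gamma(\alpha+\eta+4B\sqrt{\chi_\pi}\beta)$. Since $\chi_\pi\ge1$ and both $\alpha+\eta$ and $1/N$ are at most $\beta$, the second claim follows. □

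## B Proofs of Corollary 1 and Theorem 2

### B.1 Proof of Corollary 1

We first verify motion. Let $m_h$ be the moment generating function of the first coordinate under $\bar\mu_h$, and take $\theta=2(B+L)+2$. By (1),

$$m_2(\theta)\ge m_1(\theta)e^{-(B+L)\theta+\theta^2/2}\ge2m_1(\theta).$$

Jensen's inequality gives $m_1(\theta)\ge e^{-\theta\tau}$. By Cauchy–Schwarz,

$$e^{-2\theta\tau}\le(m_2(\theta)-m_1(\theta))^2\le\|\lambda\|_1\big(m_1(2\theta)+m_2(2\theta)\big)\le C\|\lambda\|_1.$$

So Assumption 3 holds with $\Delta=1/C$.

Next, compare one agent's trajectory laws under $\pi$ and $\bar\pi$. Conditional on the past, the likelihood ratio of an action has second moment at most $1/p$. That of a transition has second moment at most $e^{4L^2}$, since the Gaussian means differ by at most $2L$. Marginalization cannot increase this second moment, so $\chi_\pi\le(e^{4L^2}/p)^H$ for all $\pi$.

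Now apply Theorem 1 with $\alpha=N^{-1/2}$ in the first case and $\alpha=N^{-1/(2+q)}$ in the second. □

### B.2 Proof of Theorem 2

Fix a policy $\pi$. Let $\mathbb Q$ be the law of the $n$ interacting trajectories, and $\mathbb P$ the law of $n$ independent mean-field trajectories. Let $\kappa_h$ be the KL divergence of $\mathbb Q$ from $\mathbb P$ on the history through the states and actions at step $h$, with $\kappa_{H+1}$ the total divergence. For any function $X$ of that history, the Donsker–Varadhan inequality gives

$$\mathbb E_{\mathbb Q}|X|^2\le\|X\|_{\psi_2,\mathbb P}^2(\kappa_h+\log2).\tag{8}$$

Define

$$U_h^i=\frac1{n-1}\sum_{l\ne i}K(s_h^i-s_h^l,a_h^i)-(K*\mu_h^\pi)(s_h^i,a_h^i).$$

Applying (P2) conditionally on agent $i$ gives $\|U_h^i\|_{\psi_2,\mathbb P}^2\le CL^2/n$. We have $\kappa_1=0$, and the chain rule and (8) give

$$\kappa_{h+1}=\kappa_h+\frac12\sum_{i=1}^n\mathbb E_{\mathbb Q}|U_h^i|^2\le\kappa_h+CL^2(\kappa_h+1).$$

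Hence $\kappa_{H+1}+1\le\kappa$ for large $c$.

Take $\pi=\bar\pi$, and let $E$ be the failure event of Theorem 1, for which $\mathbb P(E)\le e^{-\kappa/\delta}$. Data processing gives $\mathbb Q(E)\log(1/\mathbb P(E))\le\kappa_{H+1}+\log2$. Thus $\mathbb Q(E)\le\delta$.

For any $\pi$, apply (8) to $U_h^i$ and to the $\mathbb P$-centered average of $(F+K*\mu_h^\pi)(s_h^i,a_h^i)$ over all agents. This gives $|J_n(\pi)-J(\pi)|\le CH\sqrt{\kappa/n}$. The modified radius satisfies $\beta\ge\sqrt{\kappa/N}$, so this error is absorbed in the bound. □

## C Proofs of Supporting Lemmas

### C.1 Proof of Lemma 1

It suffices to treat each coordinate of $D$, so let $D$ be scalar. Put $\varrho=\min\{1/8,1/(2\tau_1^2)\}$. Since $\varrho|x|^2\le|x-y|^2/4+|y|^2/\tau_1^2$,

$$\int e^{-|x-y|^2/4}(\nu_1+\nu_2)(dy)\le4e^{-\varrho|x|^2}.\tag{9}$$

• **Truncation.** Define a polynomial $P$ and a function $G$ by

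$$P(\omega)=\int\sum_{l<k}\frac{(-\mathrm i\omega\cdot z)^l}{l!}D(z)\,dz,\qquad\widetilde G(\omega)=P(\omega)e^{-|\omega|^2/2}.$$

For real $\omega$, we have $|\widetilde D(\omega)-P(\omega)|\le\|D\|_1(R|\omega|)^k/k!$. Using $|\omega|^ke^{-|\omega|^2/4}\le(2k/e)^{k/2}$ and $k!\ge(k/e)^k$, we get

$$|\widetilde{\gamma*D}(\omega)-\widetilde G(\omega)|\le C^kk^{-k/2}e^{-|\omega|^2/4}.$$

Fourier inversion and Plancherel's theorem give

$$\|\gamma*D-G\|_\infty+\|\gamma*D-G\|_2\le C^kk^{-k/2}.\tag{10}$$

• **Size of $G$.** Let $A$ be the maximum of $|P|$ on $\{\zeta\in\mathbb C^d:|\zeta|\le\sqrt k\}$, attained at $\zeta^*$. If $A=0$, then (10) finishes the proof, so assume $A>0$.

On a complex line through the origin, apply the maximum principle to $P(t\zeta)/t^k$ outside a disc. This gives

$$|P(\zeta)|\le A\max\{1,|\zeta|/\sqrt k\}^k\le2^kAe^{|\zeta|^2/8},$$

where we used $\max\{1,t\}\le2e^{t^2/8}$. Shifting the contour in the inversion formula yields

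$$|G(x)|=\frac{e^{-|x|^2/2}}{(2\pi)^d}\Big|\int_{\mathbb R^d}P(\omega+\mathrm ix)e^{-|\omega|^2/2}d\omega\Big|\le2^kAe^{-|x|^2/4}.\tag{11}$$

Set $u=G*(\nu_1-\nu_2)$. By (9) and (11),

$$|u(x)|\le4\cdot2^kAe^{-\varrho|x|^2},\qquad|\lambda(x)|\le4e^{-\varrho|x|^2}.\tag{12}$$

Thus $\widetilde u$ and $\widetilde\lambda$ are entire, and $\widetilde u=P\widetilde\lambda$ on $\mathbb C^d$. Our goal is to show $A\le C^k\|u\|_*$.

• **One Visible Frequency.** Let $S=\max_{\mathbb R^d}|\widetilde\lambda|$, attained at $\omega^*$. Since $|\widetilde\lambda(\omega)|\le2e^{-|\omega|^2/2}$, we have $|\widetilde\lambda(\omega)|\le\sqrt{2S}e^{-|\omega|^2/4}$. Inversion gives $\|\lambda\|_\infty\le C\sqrt S$.

Taking the geometric mean with (12) and integrating gives $\Delta\le CS^{1/4}$. Because $\Delta\ge e^{-k}$, we obtain

$$S\ge C^{-k},\qquad|\omega^*|^2\le2\log(2/S)\le Ck.$$

• **Division.** For $t\in\mathbb C$, let $\zeta(t)=\omega^*+t(\zeta^*-\omega^*)$. Factor $P(\zeta(t))=a_0\prod_l(t-t_l)$, with fewer than $k$ factors. Evaluating at $t=1$ gives

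$$A\le2^k|a_0|\prod_l\max\{1,|t_l|\}.$$

By Jensen's formula, the mean of $\log|P(\zeta(t))|$ over $|t|=1$ is therefore at least $\log(2^{-k}A)$. By subharmonicity, the mean of $\log|\widetilde\lambda(\zeta(t))|$ over the same circle is at least $\log S$. Adding the two bounds, we find a point $\zeta$ and a constant $C_1$ with

$$|\zeta|\le C_1\sqrt k,\qquad|\widetilde u(\zeta)|\ge2^{-k}AS\ge C_1^{-k}A.\tag{13}$$

• **Localization.** By (13),

$$C_1^{-k}A\le\int e^{C_1\sqrt k|x|}|u(x)|\,dx.$$

We have $C_1\sqrt k|x|\le\varrho|x|^2/3+Ck$. By (12), the region $|x|>\Lambda\sqrt k$ contributes at most $C^kAe^{-\varrho\Lambda^2k/3}$, with $C$ independent of $\Lambda$. Fix a constant $\Lambda$ so large that this is at most $C_1^{-k}A/2$ for every $k\ge1$.

On the remaining ball, Jensen's inequality gives, for $h=1,2$,

$$\bar\mu_h(x)\ge(2\pi)^{-d/2}e^{-|x|^2-\tau_1^2}\ge C^{-k}.$$

The volume of the ball and the weight $e^{C_1\sqrt k|x|}$ on it are both at most $C^k$. By Cauchy–Schwarz, the ball contributes at most $C^k\|u\|_*$. Hence $A\le C^k\|u\|_*$.

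Finally, (10) and $\int\bar\mu_1\bar\mu_2\le1$ give $\|u\|_*\le\|D*\lambda\|_*+C^kk^{-k/2}$. By (11), $\|G\|_\infty+\|G\|_2\le C^kA$. Combining these bounds with (10) proves the lemma. □

### C.2 Proof of Lemma 2

Let $\varepsilon_h=\|\widehat\mu_h-\bar\mu_h\|_\infty$. The Fourier transform of $\bar\mu_h$ is bounded by $e^{-|\omega|^2/2}$, so the cutoff in (2) causes a bias of at most $C/N$. Applying (P2) and (P3) to the empirical characteristic function gives $\|\varepsilon_h\|_{\psi_2}\le CT^d/\sqrt N$.

Let $\Psi_j^\circ$ be (3) with each $\widehat\mu_h$ replaced by $\bar\mu_h$. Up to its sign, the term for step $h$ has expectation

$$\int e^{-\mathrm i\omega\cdot x}\bar\mu_1(x)\bar\mu_2(x)\int_{\mathcal A_j}\big[F(x,a)+((K_j-K')*\bar\mu_h)(x)\big]\bar\pi_h(da\mid x)\,dx.$$

Since $\bar\pi_1=\bar\pi_2$, the terms involving $F$ cancel, and $\mathbb E\Psi_j^\circ=\Psi_j$. Moreover,

$$(\Psi_j^\circ-\Psi_j)(K';\omega)=\sum_{h=1}^2(-1)^{h+1}\Big[U_h(\omega)-\int_{|z|\le R}K'(z)V_h(\omega,z)\,dz\Big].$$

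Here $U_h$ and $V_h$ are the centered averages of $e^{-\mathrm i\omega\cdot s_h^i}\bar\mu_{3-h}(s_h^i)\mathbb 1\{a_h^i\in\mathcal A_j\}$ multiplied by $Y_h^i$ and by $\bar\mu_h(s_h^i-z)$, respectively. Uniformly over $K'\in\mathcal K$,

$$\|\Psi_j^\circ-\Psi_j\|_T\le Z_j:=\sum_{h=1}^2\Big(\|U_h\|_T+L\int_{|z|\le R}\|V_h(\cdot,z)\|_T\,dz\Big).$$

The densities are at most one, so (P2) and (P3) give $\|Z_j\|_{\psi_2}\le CT^{d/2}/\sqrt N$.

Since $|\widehat\mu_h|\le CT^d$, we also have, for all $K'$ and $\omega$,

$$|\widehat\Psi_j-\Psi_j^\circ|\le\sum_{h=1}^2\Big[\varepsilon_{3-h}\Big(L+\frac1N\sum_i|Y_h^i|\Big)+CT^d\varepsilon_h\Big].$$

Apply (P1) and a union bound to the $\varepsilon_h$, the $Z_j$, and the two centered averages of $|Y_h^i|$. As $\iota\le N$, the uncentered averages are then at most $C$. The stated bounds follow. □

### C.3 Proof of Lemma 3

Let $t_h$ be the total variation distance between the state distributions of the two models under $\pi$, so $t_1=0$. At a given $(s,a)$, the two means of $Y_h$ differ by at most

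$$|F'-F+(K'-K)*\mu_h^\pi|(s,a)+2Lt_h.$$

Gaussians with identity covariance and means $x,x'$ are within total variation $|x-x'|/2$. Hence $t_{h+1}\le(1+L)t_h+e_h/2$, and so $t_h\le H(1+L)^H\max_le_l$.

Mean rewards are bounded by $B+L$. The expected rewards at step $h$ therefore differ by at most $e_h+2Lt_h+2(B+L)t_h$. Summing over $h$ proves the lemma. □

## D Proofs of the Lower Bounds

Constants in this appendix may also depend on $H$.

Each construction has two models with values $J_\pm=\pm Z$ and data laws within total variation $1/2$. Fix a policy $\pi'$ and put $g=Z(\pi')-Z(\bar\pi)$. Every output satisfies

$$[J_+(\pi')-J_+(\widehat\pi)]+[J_-(\bar\pi)-J_-(\widehat\pi)]=g.$$

Let $E$ be the event that the first bracket is at least $g/2$. Then $\mathbb P_+(E)+\mathbb P_-(E^c)\ge1/2$. So in one of the models, the learner loses at least $g/2$ with probability at least $1/4$. It remains to bound $g$ from below.

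**Common Construction.** Let $d=1$, $u=\min\{1,\tau/4\}$ and $r=\min\{1,R\}$. Take

$$\mathcal A=\{-1,1\},\quad b(s,a)=ua,\quad F=0,\quad K=(\pm W,0),\quad\nu_1=\mathrm{Unif}\{0,2u\}.$$

The interaction affects only rewards, and $Z(\pi)=\sum_h\int(W*\mu_h^\pi)\,d\mu_h^\pi$.

Let $\bar\pi$ be uniform, and let $\pi'$ always play $1$. For $h\ge2$, every $\nu_h^\pi$ is supported on $\{-u,u\}$, and it is uniform under $\bar\pi$. Hence $\chi_\pi\le4$ for all $\pi$, and $\|\bar\mu_1-\bar\mu_2\|_1$ is a positive constant. Choose $\omega_0>0$ with $\cos(u\omega_0)=0$. Then

$$\int\cos(\omega_0(s-y))\,\nu_h^{\bar\pi}(dy)=0\quad\text{for all }s\text{ and }h.\tag{14}$$

### D.1 Proof of Theorem 3

We construct a finite-range interaction that imitates this invisible cosine.

**Lemma 4.** Let $\theta=1.1$. For each $k\ge1$, there is a function $W_k$ supported on $[-r,r]$ with

$$\|W_k\|_\infty\le C^kk^{k/2},\qquad|(\gamma*W_k)(x)-\cos(\omega_0x)|\le C\theta^{-k}e^{x^2/8}.$$

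*Proof.* Expand $e^{x^2/2}\cos(\omega_0x)=\sum_lm_lx^l/l!$. Then $m_l=\mathrm{Re}\,\mathbb E(\xi+\mathrm i\omega_0)^l$ for a standard normal $\xi$. Thus $|m_l|\le C^kk^{k/2}$ for $l<k$.

On polynomials of degree less than $2k$, define a linear functional by $\mathcal M(z^l)=m_l\mathbb 1\{l<k\}$. With $\mathsf P_l$ the Legendre polynomials, set

$$V(z)=\sum_{l<2k}\frac{2l+1}{2r}\,\mathcal M\big(\mathsf P_l(\cdot/r)\big)\,\mathsf P_l(z/r)\,\mathbb 1\{|z|\le r\}.$$

Orthogonality gives $\int z^lV(z)dz=\mathcal M(z^l)$ for $l<2k$. We have $|\mathsf P_l|\le1$ on $[-1,1]$. By the three-term recurrence, the absolute values of the coefficients of $\mathsf P_l$ sum to at most $3^l$. Hence $\|V\|_\infty\le C^kk^{k/2}$.

Put $W_k=V/\gamma$. It satisfies the first bound, and

$$(\gamma*W_k)(x)=e^{-x^2/2}\int e^{xz}V(z)\,dz.$$

Expand $e^{xz}$ through degree $2k-1$. The polynomial part contributes $e^{-x^2/2}\sum_{l<k}m_lx^l/l!$. The remainder contributes at most

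$$\|V\|_1\frac{|x|^{2k}e^{|x|-x^2/2}}{(2k)!}\le C^kk^{-k/2}\le C\theta^{-k}.$$

The omitted terms of the cosine expansion contribute at most

$$e^{-x^2/2}\theta^{-k}\sum_l\frac{|m_l|(\theta|x|)^l}{l!}\le\theta^{-k}e^{(\theta^2-1)x^2/2+\theta\omega_0|x|}\le C\theta^{-k}e^{x^2/8}.$$

Here we majorized the series coefficientwise by that of $e^{x^2/2}\cosh(\omega_0x)$, and used $(\theta^2-1)/2<1/8$. □

Now take

$$k=\Big\lfloor\frac{\log N}{2\log\log N}\Big\rfloor,\qquad\epsilon=c_1\theta^kN^{-1/2},\qquad W=\epsilon W_k.$$

Since $k^{k/2}\le N^{1/4}$, we have $\|W\|_\infty\le N^{-1/4+o(1)}$. So both models are admissible for large $N$.

By (14) and Lemma 4,

$$\int|W*\bar\mu_h|^2d\bar\mu_h\le C\epsilon^2\theta^{-2k}=Cc_1^2/N.$$

In both models, the agents' state-action trajectories are i.i.d. with the same law. Conditional on all of them, the rewards are Gaussian with opposite means. The KL divergence between the data laws is therefore at most

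$$2NH\Big(\frac{Cc_1^2}N+\frac{\|W\|_\infty^2}{n-1}\Big).$$

For small $c_1$ and large $N$, this is at most $1/2$. Pinsker's inequality then bounds the total variation by $1/2$.

Under $\pi'$, we have $\nu_h^{\pi'}=\delta_u$ for $h\ge2$. Lemma 4 and (14) give

$$g=\epsilon\big[(H-1)e^{-\omega_0^2/2}+O(\theta^{-k})\big].$$

For a small $c'>0$ and large $N$, this is at least $2N^{-1/2+c'/\log\log N}$.

For $d>1$, place the construction on the first axis with $r=\min\{1,R/\sqrt d\}$, and multiply $W$ by the indicator of $[-r,r]^{d-1}$ in the other coordinates. Those coordinates of the state are independent standard Gaussians under every policy. So $g$ is multiplied by a positive constant, and the KL bound still holds. □

### D.2 Proof of Proposition 1

Write $\gamma_x=\gamma(\cdot-x)$. In each case, $W$ is scaled by a small constant so that the bounds $B$ and $L$ hold. In Cases 1–3, the two data laws are identical and $Z(\bar\pi)=0$.

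**Case 1:** *(No Motion).* Take $\nu_1=\mathrm{Unif}\{-u,u\}$, so that $\bar\mu_1=\bar\mu_2=:\bar\mu$. Let $W(z)\propto(r-|z|)_+$, and pair $K=(\pm W,0)$ with $F=(\mp W*\bar\mu,0)$. Logged rewards have mean zero in both models. Now $Z(\pi)=\sum_h\int W*(\mu_h^\pi-\bar\mu)\,d\mu_h^\pi$. By symmetry,

$$g=\frac14\int\big(W*(\gamma_u-\gamma_{-u})\big)(\gamma_u-\gamma_{-u}).$$

This is positive because $\widetilde W>0$ almost everywhere.

**Case 2:** *(No Translation Invariance).* Distinct translates of $\gamma$ are linearly independent on $I=[0,r]$. Hence there is a bounded $w$ supported on $I$ with $\int w\bar\mu_1=\int w\bar\mu_2=0<\int w\gamma_u$. The interaction $W(s,y)=\mathbb 1_I(s)w(y)$ has no effect on the data, while $g=\int_I\gamma_u\cdot\int w\gamma_u>0$.

**Case 3:** *(Infinite Range).* Take $W(z)\propto\cos(\omega_0z)$. It has no effect on the data by (14), while $g\propto e^{-\omega_0^2}>0$.

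**Case 4:** *(Laplace Noise).* Let $\phi$ be an even density supported on $\{|z|\le\min\{u,r\}\}$ with $0\le\widetilde\phi(\omega)\le Ce^{-\sqrt{|\omega|}/C}$. The self-convolution of a rescaled and normalized bump $e^{-1/(1-z^2)}\mathbb 1\{|z|<1\}$ has these properties.

Take $\mathcal A=[-u,u]$, $b(s,a)=a$ and $\nu_1=\phi(\cdot-u)$, and let $\bar\pi$ draw actions from $\phi$. Then $\bar\mu_1$ and $\bar\mu_2$ are distinct translates of each other. Set $W(z)\propto\phi(z)\cos(\omega_1z)$, so that $\widetilde W\ge0$. For $\omega_1$ a large multiple of $\log^2N$,

$$\|W*\bar\mu_h\|_\infty\le\int\widetilde W\,\widetilde\phi\le Ce^{-\sqrt{\omega_1}/C}\le1/N.$$

So the KL divergence between the data laws is at most $4/N$.

Let $\pi'$ draw actions from the density $\phi'\propto\phi(a)(1+\cos(\omega_1a))$. Then $\chi_{\pi'}\le4$ and $\widetilde{\phi'}(\omega)\ge\widetilde\phi(\omega-\omega_1)/4$. The Laplace density has Fourier transform $(1+\omega^2)^{-1}$. Restricting Parseval's integral to a fixed neighborhood of $\omega_1$ gives

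$$g\ge\frac1{2\pi}\int\frac{\widetilde W(\omega)\,|\widetilde{\phi'}(\omega)|^2}{(1+\omega^2)^2}\,d\omega-\frac1N\ge\frac1{C\omega_1^4}-\frac1N=\Omega\big((\log N)^{-8}\big).\qquad\square$$
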